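# Adaptive Sampling in the Stochastic Block Model with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun and Proutière showed that, with a fixed number $K$ of clusters, the adaptive sampling budget needed to misclassify fewer than $s=o(n)$ of $n$ nodes is asymptotically $n\log(n/s)/(2D)$, for an explicit divergence $D$. We determine how far this formula extends when $K$ grows. We assume uniform labels, $K\to\infty$, $K\le n^{1-c}$, and a connectivity matrix whose entries are drawn independently from a fixed, known, non-degenerate law with finite support in $(0,1)$. In this model the formula is the sharp threshold if and only if $\log K=o(\log(n/s))$.

Beyond that range we prove a larger lower bound, defined by an optimal stopping problem. If the matrix is given or $K\le\sqrt n/\log^2n$, an algorithm attains it up to an additive $O(n\log K)$ and lower-order terms. For entries uniform on $\{q,1-q\}$, the two bounds match when $\log K/\log(n/s)$ is below an explicit constant or at least one. We also prove a stronger lower bound for learners that are not given the matrix. For exact recovery with $q=1/20$ and $K=n^\kappa$, ignorance of the matrix costs nothing to first order if $\kappa<1/2$, and costs at least a constant factor if $1/2<\kappa<1$.

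## 1 Introduction

In the Stochastic Block Model (SBM), each node $v\in[n]$ has a hidden label $\sigma_v\in[K]$, and interactions are governed by a symmetric matrix $\boldsymbol p$. An adaptive learner selects at most $T$ pairs of distinct nodes, one after another and with repetitions allowed. Sampling $\{u,v\}$ returns a fresh Bernoulli variable of mean $p_{\sigma_u\sigma_v}$. The learner *succeeds* if it misclassifies fewer than $s$ nodes, up to a permutation of the labels.

Write $L=\log(n/s)$. For fixed $K$ and cluster proportions $\boldsymbol\alpha$, and under regularity conditions, Yun and Proutière [1] identified the critical budget as

$$
T_{\rm YP}=\frac{nL}{2D(\boldsymbol p,\boldsymbol\alpha)},\qquad D(\boldsymbol p,\boldsymbol\alpha)=\max_{\boldsymbol x}\min_{i\ne j}\sum_kx_{ik}KL(p_{ik},p_{jk}).\tag{1}
$$

The maximum is over $\boldsymbol x\ge0$ with $\alpha_ix_{ik}=\alpha_kx_{ki}$ and $\sum_{i,k}\alpha_ix_{ik}=1$. Their algorithm learns $\boldsymbol p$ at negligible cost.

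Both conclusions are in doubt when $K$ is large. The program (1) may spread a node's samples over all clusters, although the node has only $O(L)$ samples. The matrix may also have more entries than there are samples. We locate the point at which each difficulty starts to matter for a typical matrix.

**Model.** Fix a finite set $A\subset(0,1)$ with $|A|\ge2$, and a law $\nu$ with support $A$ and mean $\bar a$. The entries $p_{ij}$, $i\le j$, are i.i.d. with law $\nu$. The labels are i.i.d. uniform and independent of $\boldsymbol p$, so $\alpha_i=1/K$. Throughout,

$$K\to\infty,\qquad K\le n^{1-c}\ \text{ for a fixed }c>0,\qquad 1\le s=o(n).$$

The learner knows $\nu$, $K$ and $s$. We always specify whether it is given $\boldsymbol p$. Probabilities include the draw of $\boldsymbol p$, and w.h.p. means with probability tending to one. We call $T^*$ the *threshold* if, for every $\varepsilon>0$, some algorithm succeeds w.h.p. with budget $(1+\varepsilon)T^*$ and every algorithm fails w.h.p. with budget $(1-\varepsilon)T^*$.

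**Main results.** Define

$$
D=\max_{a\in A}\sum_b\nu(b)KL(a,b),\qquad C=\min_{z\in(0,1)}\max_{a\in A}KL(a,z),\qquad I=\sum_a\nu(a)KL(a,\bar a).
$$

Here $D$ is the limit of $D(\boldsymbol p,\boldsymbol\alpha)$, and $C$ is the capacity of one sample. Let $P_a(y)$ be the probability of a binary word $y$ under i.i.d. Bernoulli$(a)$ letters. For $\theta\in(0,1]$, set

$$
f_\theta(a,y)=-\log\sum_b\nu(b)\Big(\frac{P_b(y)}{P_a(y)}\Big)^\theta,\qquad
\lambda_\theta=\max_{a\in A}\sup_{\tau}\frac{\mathbb E_af_\theta(a,Y^\tau)}{\mathbb E_a\tau},
$$

where $\tau\ge1$ ranges over bounded stopping times of an i.i.d. Bernoulli$(a)$ sequence $Y$, and $Y^\tau=Y_1\cdots Y_\tau$. The quantity that replaces $L/(2D)$ is

$$
V=\inf_{0<\theta\le1}\frac{\log K+\theta L}{2\lambda_\theta}.\tag{2}
$$

Up to factors $1+o(1)$, we prove the following.

- Every algorithm needs $n\max\{V,\log K/C\}$ samples, even if it is given $\boldsymbol p$ (Theorem 1).
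- If $\boldsymbol p$ is not given and $K=n^\kappa$ with $1/2<\kappa<1$, exact recovery needs $n[V+\log(K^2/n)/(2C)]$ samples (Theorem 2).
- If $\boldsymbol p$ is given or $K\le\sqrt n/\log^2n$, then $n(V+\log K/I)$ samples suffice (Theorem 3).

It follows that (1) is the threshold exactly when $\log K=o(L)$. For $\log K\le L$ we have $V=L/(2D)+\Theta(\sqrt{L\log K})$. So when $\log K/L$ is a small constant, the correction to (1) is much larger than the entropy of the labels, and much larger than the gap between our bounds.

**Sharp constants in the two-level model.** Let $\nu$ be uniform on $\{q,1-q\}$ with $q<1/2$. Put $\mu=1-2q$ and $r=q/(1-q)$, and let $h$ be the binary entropy. Then

$$
C=I=\log2-h(q),\qquad\lambda_\theta=\mu\log\frac2{1+r^\theta}.\tag{3}
$$

Suppose that $\boldsymbol p$ is given or $K\le\sqrt n/\log^2n$. The threshold is then $nV$ whenever $V\ge(1-q)\log K/(\mu C)$, and it is $n\log K/C$ whenever $\log K\ge L$.

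For $q=1/20$, this settles exact recovery with $K=n^\kappa$ for every $\kappa<1/2$. At $\kappa=0.1$ the threshold is about $0.64\,n\log n$, whereas (1) gives about $0.38\,n\log n$.

When the minimizer in (2) has $\theta<1$, the numbers $N=2\mu V$ and $\delta=r^\theta/(1+r^\theta)$ satisfy

$$\log K=N(\log2-h(\delta)),\qquad L=N\delta\log(1/r).$$

These describe a Gilbert–Varshamov code with $K$ words, length $N$ and relative distance $\delta$. Its words are the rows of $\boldsymbol p$, restricted to the clusters against which a node is tested.

**Where the bounds do not meet.** For general $\nu$, an additive gap $O(n\log K)$ remains. In the two-level model, a factor of at most $(1-q)/(1-2q)$ remains between the two sharp regimes. We give no matching algorithm for Theorem 2. Unlike [1], we do not treat probabilities that vanish with $n$.

## 2 Related Work

The closest work is [1], from which we take the sampling model and the principle that a sample should serve both of its endpoints. Its theorems concern fixed $K$, and our results do not contradict them. Recent work on adaptive access treats two communities [2], or a fixed set of items as the error probability vanishes [3].

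Growing $K$ has been studied for same-cluster queries, where $\boldsymbol p$ has one diagonal and one off-diagonal value. Mazumdar and Saha [4] proved a lower bound of order $nK$. Xia and Huang [5] obtained the order $n(K+\log n)$ for constant persistent noise and moderately large $K$. In that model a query essentially tests one label. In a typical matrix it separates a constant fraction of the labels from the rest. We know of no earlier sharp adaptive threshold for such matrices with polynomially many clusters. The scale $K\approx\sqrt n$ also appears in graphon estimation [6], where the $K^2$ parameters begin to dominate the squared error.

Classifying one node against labelled partners is an active hypothesis test in the sense of Chernoff [7]. Naghshvar and Javidi [8] emphasized that Chernoff's asymptotics neglect the number of hypotheses, and gave bounds that do not match in general. Searching and then verifying goes back to Burnashev [9].

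We use several further ideas: Gallager's fractional moments [10], Forney's acceptance test [11], and the reward-per-step index of Gittins [12]. Counting competitors by likelihood level is the enumerator method of random coding. Ginzach, Merhav and Sason [13] used it to find the exact random-coding exponent of stop-feedback codes on the binary symmetric channel. Our learner is stronger than their decoder, since it sees the codebook and chooses which coordinates to read or reread. Its partners are also unlabelled.

## 3 Fundamental Limits

We first collect the properties of $V$. Implicit constants may depend on $\nu$.

**Lemma 1.**

1. *$D(\boldsymbol p,\boldsymbol\alpha)\to D$ in probability.*
2. *$(L+\log K)/(2D)\le V\le(L+\log K)/(2C)$.*
3. *If $\log K\le L$, then $V-L/(2D)=\Theta(\sqrt{L\log K})$.*
4. *Formula (3) holds in the two-level model.*

**Theorem 1.** *If*
$$\limsup\frac{T}{n\max\{V,\log K/C\}}<1,$$
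*then every algorithm fails w.h.p., even if it is given $\boldsymbol p$.*

The term $\log K/C$ comes from counting labelings. To obtain $V$, we group the samples of a node by the cluster of the partner. However the learner interleaves these groups, the sum of their $f_\theta$ values grows at rate at most $\lambda_\theta$. A node with substantially fewer than $2V$ samples therefore keeps competing labels whose total likelihood ratio is far above $e^{-L}$. We then find many such nodes whose errors are conditionally independent. Appendix A gives the proof.

**Theorem 2.** *Assume $\liminf\log K/\log n>1/2$ and $\limsup\log K/L<1$. The second condition holds for $s=1$. If*
$$\limsup\frac{T}{n\,[V+\log(K^2/n)/(2C)]}<1,$$
*then every algorithm that is not given $\boldsymbol p$ fails w.h.p.*

A typical column of $\boldsymbol p$ is observed in only about $n/K$ entries. To use these entries, a node must first narrow its label down to about $n/K$ candidates. It can do so only through heavily sampled partners, and those samples serve only one endpoint. Appendix B makes this precise.

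## 4 The Search-and-Verify Algorithm

### 4.1 Algorithm and its guarantees

Put $\ell=L+\log K$ and $n_0=\lceil\log^2n\rceil$. The first $n_0$ nodes are *anchors*. We use three subroutines, the last two after $\boldsymbol p$ and the anchor labels have been found.

- **Read**$(u,v)$ samples the pair $n_0$ times and rounds the average to the nearest point of $A$.
- **Check**$(v,i)$ samples $v$ against $\lceil\ell^{2/3}\rceil$ anchors, drawn with replacement from those whose label $k$ has $p_{ik}=\max A$. It passes if the average answer exceeds $(\max A+\bar a)/2$.
- **Resolve**$(v)$ samples $v$ against $\lceil c_0\ell\rceil$ independent uniform anchors and returns the most likely label. Here $c_0$ is a large constant.

A *rule* $\tau=(\tau_a)_{a\in A}$ is a family of bounded stopping times that does not depend on $n$. Its cost and reward are

$$\bar t(\tau)=\sum_a\nu(a)\mathbb E_a\tau_a,\qquad\bar f_\theta(\tau)=\sum_a\nu(a)\mathbb E_af_\theta(a,Y^{\tau_a}).$$

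**Algorithm 1.** The parameters are $\varepsilon>0$, integers $m,d=O(\ell)$, and rules $\tau\ge1$ and $\tau'\ge0$.

1. **Set-up.**
   - If $K\le\sqrt n/\log^2n$, call the next $Kn_0$ nodes *scouts*. Read all anchor–scout pairs and group the scouts by their readings. Obtain $\boldsymbol p$ by reading one pair of scouts per entry. Label each anchor by matching its readings to a row.
   - Otherwise $\boldsymbol p$ must be given. Read all anchor–anchor pairs and search for an injective labeling of the anchors that agrees with the readings.
2. **Search.** Number the remaining nodes consecutively and resolve the first $m$. For each later node $v$, sample it once against each of its $m$ predecessors. Find its most likely label $i$, treating their tentative labels as true. Set the tentative label $\tilde\sigma_v$ to $i$ if Check$(v,i)$ passes, and to Resolve$(v)$ otherwise.
3. **Verification.** Call $u$ and $v$ *neighbors* if $0<|u-v|\le m+d$. For each such pair put $a=p_{\tilde\sigma_u\tilde\sigma_v}$. If $|u-v|\le m$, continue sampling it until time $\tau_a$. Otherwise sample it until time $\tau'_a$. Let $y_{uv}$ be the whole answer word.
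4. **Decision.** Nodes already resolved keep their labels. Any other node $v$ keeps $\tilde\sigma_v$ if
$$\tilde R_v:=\sum_{j\ne\tilde\sigma_v}\ \prod_{u\text{ neighbor of }v}\frac{P_{p_{j\tilde\sigma_u}}(y_{uv})}{P_{p_{\tilde\sigma_v\tilde\sigma_u}}(y_{uv})}\le e^{-L-\varepsilon\ell/2},$$
and is resolved otherwise.

The algorithm gives up if it exhausts its budget. It runs in polynomial time, except for the exhaustive search in the second branch of Step 1.

**Theorem 3.** *Assume that $\boldsymbol p$ is given or that $K\le\sqrt n/\log^2n$. With suitable parameters, Algorithm 1 succeeds w.h.p. whenever $\liminf T/(nU)>1$, where*

- *(a) $U=V+\log K/I$, for every $\nu$;*
- *(b) $U=\max\{V,\ (1-q)\log K/(\mu C)\}$, in the two-level model;*
- *(c) $U=\log K/C$, in the two-level model with $L\le\log K$.*

**Corollary 1.** *For every $\nu$, whether or not $\boldsymbol p$ is given, $T_{\rm YP}$ is the threshold if and only if $\log K=o(L)$.*

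*Proof.* If $\log K=o(L)$, then $K=n^{o(1)}$, and Lemma 1 shows that Theorems 1 and 3(a) meet at $nL/(2D)$. Otherwise Lemma 1(2) makes $V$ exceed $L/(2D)$ by a constant factor along a subsequence, and Theorem 1 applies. ∎

**Corollary 2.** *In the two-level model, assume that $\boldsymbol p$ is given or $K\le\sqrt n/\log^2n$. The threshold is $nV$ if $V\ge(1-q)\log K/(\mu C)$. It is $n\log K/C$ if $L\le\log K$.*

This follows from Theorems 1 and 3(b,c). By Lemma 1(2), the first condition holds whenever $\log K/L$ is small enough.

**Corollary 3.** *Take the two-level model with $q=1/20$, $s=1$ and $K=\lfloor n^\kappa\rfloor$.*

- *If $0<\kappa<1/2$, the threshold is $nV$ whether or not $\boldsymbol p$ is given.*
- *If $1/2<\kappa<1$, there are a budget $T$ and a constant $\eta>0$ such that $T$ suffices w.h.p. when $\boldsymbol p$ is given, while $(1+\eta)T$ fails w.h.p. when it is not.*

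*Proof.* Use $\log(1+r^\theta)\ge h(\delta)+\delta\theta\log r$ with $\delta=1/6$. This gives $\lambda_\theta\le0.9\cdot0.491\,(\theta+1/2)$, so $V\ge1.13\min\{2\log K,L\}$. Also $(1-q)/(\mu C)<2.14$ and $1/(2C)>1.01$. Corollary 2 now gives the first claim.

For $\kappa>1/2$, the bound of Theorem 2 exceeds $nV$ by a constant factor. It is also at least $(1.13+1.01(2\kappa-1))\,n\log n$, and this coefficient exceeds $2.14\kappa$ because $\kappa<1$. Compare with Theorem 3(b). ∎

### 4.2 Analysis of the steps

The following lemmas, and the choice of parameters that yields Theorem 3, are proved in Appendix C.

#### 4.2.1 Set-up

**Lemma 2.** *Step 1 uses $o(n)$ samples. W.h.p. it finds $\boldsymbol p$ and the labels of its nodes up to a common permutation, and the following holds for some $c_1>0$. Conditionally on all labels and the past, each call to Check errs with probability at most $e^{-c_1\ell^{2/3}}$, and each call to Resolve errs with probability at most $e^{-2\ell}$.*

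#### 4.2.2 Accuracy of the decisions

**Lemma 3.** *When run without a budget limit, Algorithm 1 succeeds w.h.p.*

#### 4.2.3 Cost of search and verification

**Lemma 4.** *Suppose that, for a fixed $\theta\in(0,1]$,*
$$mI\ge\log K+\varepsilon\ell,\qquad 2m\bar f_\theta(\tau)+2d\bar f_\theta(\tau')\ge\log K+\theta L+\varepsilon\ell.\tag{4}$$
*Then w.h.p. Algorithm 1 uses at most $n[m\bar t(\tau)+d\bar t(\tau')+o(\ell)]$ samples.*

## 5 Conclusion

For matrices with i.i.d. entries from a fixed finite law, the formula of [1] holds exactly as long as $\log K=o(\log(n/s))$. Beyond that range, the competing labels must be excluded collectively, at a cost of at least (2). The two-level example with $q=1/20$ shows that learning the parameters can cease to be free at $K=n^{1/2+o(1)}$. The remaining question for a known matrix is the optimal trade-off between samples that help to find a label and samples that help to verify it.

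## References

[1] S.-Y. Yun and A. Proutière. Optimal sampling and clustering in the stochastic block model. NeurIPS, 2019.

[2] S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.

[3] R. Teo, P. N. Karthik, R. Korlakai Vinayak and V. Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.

[4] A. Mazumdar and B. Saha. Clustering with noisy queries. NeurIPS, 2017.

[5] J. Xia and Z. Huang. Optimal clustering with noisy queries via multi-armed bandit. ICML, 2022.

[6] C. Gao, Y. Lu and H. Zhou. Rate-optimal graphon estimation. Ann. Statist., 2015.

[7] H. Chernoff. Sequential design of experiments. Ann. Math. Statist., 1959.

[8] M. Naghshvar and T. Javidi. Active sequential hypothesis testing. Ann. Statist., 2013.

[9] M. Burnashev. Data transmission over a discrete channel with feedback: random transmission time. Probl. Inf. Transm., 1976.

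[10] R. Gallager. A simple derivation of the coding theorem and some applications. IEEE Trans. Inf. Theory, 1965.

[11] G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. IEEE Trans. Inf. Theory, 1968.

[12] J. Gittins. Bandit processes and dynamic allocation indices. J. R. Stat. Soc. B, 1979.

[13] S. Ginzach, N. Merhav and I. Sason. Random-coding error exponent of variable-length codes with a single-bit noiseless feedback. IEEE ITW, 2017.

## A Proof of Theorem 1

### A.1 Preliminaries

In both lower bounds we may fix the learner's internal randomness. Passing to subsequences, we may also assume $\log K/L\to\gamma\in[0,\infty]$.

Let $B$ bound $|\log(P_a(y)/P_b(y))|$ for single letters $y$. Let $\deg v$ be the number of samples involving $v$. We use the following consequence of Doob's decomposition and Chebyshev's inequality.

**(M)** Suppose a supermartingale starts at zero and has bounded increments, which vanish outside $O(N)$ predictable times. Then its final value is at most $N^{2/3}$ with probability $1-O(N^{-1/3})$.

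W.h.p. the matrix $\boldsymbol p$ has two properties.

**(P1)** Uniformly in $i\ne j$ and $a,b\in A$, the fraction of $k$ with $(p_{ik},p_{jk})=(a,b)$ is $\nu(a)\nu(b)+o(1)$. In particular, every row and column has empirical law $\nu+o(1)$.

**(P2)** Take any $\mathcal K\subset[K]$, nonempty words $(y_k)_{k\in\mathcal K}$ of total length at most $\log^2K$, and $t>0$. Let $E=\{b\in A^{\mathcal K}:\prod_kP_{b_k}(y_k)\ge t\}$. If $K\nu^{\mathcal K}(E)\ge\log^4K$, then at least $K\nu^{\mathcal K}(E)/2$ rows $j$ satisfy $(p_{jk})_{k\in\mathcal K}\in E$.

For (P1), apply Hoeffding's inequality over $k\notin\{i,j\}$ with deviation $K^{2/3}$, and take a union bound. For (P2), there are $e^{O(\log^3K)}$ possible pairs $(\mathcal K,E)$. The rows $j\notin\mathcal K$ have independent restrictions to $\mathcal K$, so by Chernoff's bound each pair fails with probability $e^{-\Omega(\log^4K)}$.

Given $\boldsymbol p$ and the transcript, the posterior of $\sigma$ is proportional to the product of the likelihoods of the answers. Let $\pi_v$ be the law of $\sigma_v$ given $\boldsymbol p$, the transcript and all other labels. Let $y_k$ be the word of answers between $v$ and members of cluster $k$, and put $a_k=p_{\sigma_vk}$. Then

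$$\pi_v(\sigma_v)=\frac1{1+R_v},\qquad R_v=\sum_{j\ne\sigma_v}\prod_k\frac{P_{p_{jk}}(y_k)}{P_{a_k}(y_k)}.$$

### A.2 The counting bound

Let $z$ attain the minimum defining $C$. Pad the algorithm so that it takes exactly $T=\lfloor(1-\varepsilon)n\log K/C\rfloor$ samples. Let $\mathbb Q$ be the model in which all answers are Bernoulli$(z)$.

Under $\mathbb Q$ the output is independent of $\sigma$, so
$$\mathbb Q(\text{success})\le K!\,2^nK^{s-n}=K^{-(1-o(1))n}.$$
By (M), $\log(d\mathbb P/d\mathbb Q)\le CT+T^{2/3}$ w.h.p. under the true law $\mathbb P$. Hence $\mathbb P(\text{success})\to0$.

By Lemma 1(2), this proves Theorem 1 when $\gamma\ge1$. From now on assume $\gamma<1$. Fix $\varepsilon\in(0,1)$ and put $N_0=\lfloor(1-\varepsilon)2V\rfloor=O(L)$.

### A.3 A single node

**Lemma 5.** *There is $\eta\in(0,1)$ such that, uniformly in $v$,*
$$\mathbb P\big(\deg v\le N_0,\ R_v<e^{-(1-\eta)L}\big)\to0.$$

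*Proof.* Condition on $\sigma$ and on a matrix satisfying (P1) and (P2). We stop all processes at the $N_0$-th sample of $v$, and draw conclusions on the event $\deg v\le N_0$.

Suppose first that $\gamma=0$. Jensen's inequality gives
$$-\log R_v\le\frac1{K-1}\sum_{j\ne\sigma_v}\sum_k\log\frac{P_{a_k}(y_k)}{P_{p_{jk}}(y_k)}.$$
By (P1), each sample increases the right side by at most $D+o(1)$ in conditional mean. By (M) and Lemma 1(3), it is w.h.p. at most $(1-\varepsilon+o(1))L$. Take $\eta=\varepsilon/2$.

Now suppose $\gamma>0$.

*Step 1: bounding the reward.* Fix $\theta$ and define
$$G(a,y)=\sup_{\tau\ge0}\mathbb E_a[f_\theta(a,yY^\tau)-\lambda_\theta\tau],$$
with the supremum over bounded stopping times. By definition of $\lambda_\theta$, we have $G(a,\emptyset)=0$. Inserting one letter anywhere in a word changes $f_\theta$ by at most $B$, so appending a letter changes $G$ by at most $B$. Moreover,
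$$G\ge f_\theta,\qquad\mathbb E_aG(a,yY_1)-\lambda_\theta\le G(a,y).$$
Thus $\sum_kG(a_k,y_k)-\lambda_\theta\sum_k|y_k|$ is a supermartingale along the run. By (M), w.h.p.
$$F(\theta):=\sum_kf_\theta(a_k,y_k)\le\lambda_\theta N_0+L^{2/3}\le(1-\varepsilon)(\log K+\theta L)+L^{2/3}.$$
The function $F$ is $BN_0$-Lipschitz, and $\log K=\Theta(L)$. Applying the bound on a sufficiently fine fixed grid gives, w.h.p.,
$$\log K-F(\theta)\ge\xi-\theta L\quad\text{for all }\theta\in[0,1],\qquad\xi:=\tfrac\varepsilon2\log K.\tag{5}$$

*Step 2: finding competitors.* This step is deterministic given (5). Let $\mathcal K=\{k:y_k\ne\emptyset\}$, and for $b\in A^{\mathcal K}$ put
$$X(b)=\sum_k\log\frac{P_{b_k}(y_k)}{P_{a_k}(y_k)}.$$
There are $O(\sqrt L)$ indices with $|y_k|>\sqrt L$. For each of them, condition $b_k$ to equal a fixed maximizer of $P_{b_k}(y_k)$. The resulting product law $\tilde\nu$ satisfies $\nu^{\mathcal K}\ge e^{-O(\sqrt L)}\tilde\nu$, and
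$$\psi(\theta):=\log\big(K\,\mathbb E_{\tilde\nu}e^{\theta X}\big)\ge\log K-F(\theta)\ge\xi-\theta L.$$

Let $\chi=\psi-\theta\psi'$, so $\chi(0)=\log K>\xi$. Choose $\theta=1$ if $\chi(1)\ge\xi$. Otherwise choose $\theta\in(0,1)$ with $\chi(\theta)=\xi$. In both cases,
$$\chi(\theta)\ge\xi,\qquad\chi(\theta)+\psi'(\theta)\ge\xi-L.\tag{6}$$
Indeed, in the first case the sum equals $\psi(1)$. In the second, $\psi'(\theta)=(\psi(\theta)-\xi)/\theta\ge-L$.

Tilt $\tilde\nu$ by $e^{\theta X}$. The coordinates remain independent, so $X$ has mean $\psi'(\theta)$ and variance at most $B^2\sqrt L\,N_0=O(L^{3/2})$. It therefore lies within $L^{4/5}$ of its mean with probability at least $1/2$. Undoing the tilt, the set $E=\{X\ge\psi'(\theta)-L^{4/5}\}$ satisfies
$$K\nu^{\mathcal K}(E)\ge e^{\chi(\theta)-o(L)}.$$
By (6), property (P2) applies. It gives at least $e^{\chi(\theta)-o(L)}$ rows other than $\sigma_v$ whose restrictions lie in $E$. Hence
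$$\log R_v\ge\chi(\theta)+\psi'(\theta)-o(L)\ge\xi-L-o(L).$$
Take $\eta=\varepsilon\gamma/4$. ∎

### A.4 From one node to many errors

**Lemma 6.** *The probability that the algorithm succeeds while at least $\varepsilon n$ nodes have degree at most $N_0$ tends to zero.*

*Proof.* Let $\mathcal U$ consist of the first $\lceil\varepsilon n/4\rceil$ nodes. Since $\gamma<1$, we have $s=o(n/K)$. W.h.p. every cluster therefore has more than $2s$ members in $\mathcal U$.

Permute the output labels to agree best with $\sigma$ on $\mathcal U$, and call the result $\hat\sigma$. On success, the globally best permutation makes fewer than $s$ errors on $\mathcal U$, and every other permutation makes more than $s$. So on success, $\hat\sigma$ has fewer than $s$ errors.

Consider the nodes outside $\mathcal U$ of degree at most $N_0$. Using the transcript alone, color them greedily with $N_0+1$ colors so that no sampled pair is monochromatic. Put $\rho=\frac12e^{-(1-\eta)L}$, and call such a node *exposed* if $\pi_v(\hat\sigma_v)\le1-\rho$.

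By Lemma 5 and Markov's inequality, w.h.p. all but $o(n)$ colored nodes have $R_v\ge2\rho$. Each of these that is correctly classified is exposed. So, on the event in the lemma and up to probability $o(1)$, some color contains at least $\varepsilon n/(2N_0+2)$ exposed nodes.

Fix a color. Condition on $\boldsymbol p$, the transcript and all labels outside that color. This determines $\hat\sigma$ and the exposed nodes of that color. The labels within the color are then independent, with laws $\pi_v$. If there are at least $\varepsilon n/(2N_0+2)$ exposed nodes, the number of errors dominates a binomial variable of mean $\Omega(se^{\eta L}/L)$. It is below $s$ with probability $\exp(-\Omega(e^{\eta L}/L))$. A union bound over the $O(L)$ colors finishes the proof. ∎

Up to probability $o(1)$, success thus requires $2T\ge\sum_v\deg v\ge(1-\varepsilon)^2\,2nV$. As $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

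## B Proof of Theorem 2

Here $\gamma<1$ and $T=O(n\log n)$. Keep $\mathcal U$ and $\hat\sigma$ from A.4, and put
$$m^*=\frac{\log(K^2/n)}C,\qquad n_1=\frac nK\log^5n.$$

Call a sample of $\{u,v\}$ a *hub sample of $u$* if $v$ has already appeared in at least $n_0$ samples. Otherwise call it an *ordinary sample of $u$*. If $m_u$ counts the hub samples of $u$, then $\sum_um_u=\sum_v(\deg v-n_0)_+$. Hence

$$2T\ge\sum_v\min\{\deg v,n_0\}+\sum_um_u.\tag{7}$$

Lemma 6 bounds the first sum. We show that most $m_u$ must be nearly $m^*$.

**Candidate labels.** Fix $u\notin\mathcal U$ and consider the first $t$ selected pairs. Let $\mathcal K_t$ be the set of partner labels in ordinary samples of $u$. Let $J_t$ be the set of labels $j$ such that some selected pair not containing $u$ has labels $\{j,k\}$ with $k\in\mathcal K_t$. The sets $J_t$ increase with $t$. They are determined by the selected pairs and the labels other than $\sigma_u$.

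W.h.p., $|J_T|\le n_0n_1$ for all but $o(n)$ nodes $u$. To see this, call a cluster *busy* if its members appear in more than $n_1$ samples. There are $O(K/\log^4n)$ busy clusters. W.h.p. every cluster has at most $2n/K$ nodes, so the busy clusters contain $O(n/\log^4n)$ nodes. Each node is the partner in at most $n_0$ ordinary samples. Thus only $o(n)$ nodes have an ordinary sample with a partner in a busy cluster. Also, only $o(n)$ nodes have degree above $n_0$. Every remaining node satisfies the bound.

**Two changes of measure.** Let $t_0$ be the first $t$ with $\sigma_u\in J_t$, and $t_0=\infty$ if there is none. The event $\{|J_T|\le n_0n_1,\ \hat\sigma_u=\sigma_u\}$ is contained in
$$E_u=\{t_0<\infty,\ |J_{t_0}|\le n_0n_1\}\cup\{t_0=\infty,\ \hat\sigma_u=\sigma_u\}.$$

Let $\mathbb P'$ be the model in which hub samples of $u$ return Bernoulli$(z)$ answers. Let $\mathbb Q$ be the model in which, in addition, ordinary samples of $u$ with cluster $k$ have mean $p^*_k$. The $p^*_k$ are fresh i.i.d. draws from $\nu$.

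Fix $\sigma$ and a history of length $t$ with $\sigma_u\notin J_t$. Under $\mathbb P'$, the entries $p_{\sigma_uk}$, $k\in\mathcal K_t$, are independent, and this history uses them only in ordinary samples of $u$. The learner does not see $\boldsymbol p$. So, after averaging over the entries, the history has the same probability under $\mathbb P'$ and $\mathbb Q$.

The pair selected at time $t_0$ is determined by the preceding history. Hence $E_u$ is a disjoint union of events of the kind just considered, and $\mathbb P'(E_u)=\mathbb Q(E_u)$.

Under $\mathbb Q$, the label $\sigma_u$ is independent of the transcript and the other labels. On $E_u$, it either equals $\hat\sigma_u$ or belongs to the last $J_t$ of size at most $n_0n_1$. Therefore
$$\mathbb P'(E_u)\le\frac{n_0n_1+1}K=\frac{n^{1+o(1)}}{K^2}.$$

Under $\mathbb P$, each hub sample of $u$ adds at most $C$ in conditional mean to $\log(d\mathbb P/d\mathbb P')$. By (M),
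$$\mathbb P\big(E_u,\ m_u\le(1-\varepsilon)m^*\big)\le o(1)+e^{(1-\varepsilon)Cm^*+o(\log n)}\,\mathbb P'(E_u)=o(1),$$
uniformly in $u$, because $K^2/n$ is at least a positive power of $n$.

By Markov's inequality, up to probability $o(1)$, success forces $m_u>(1-\varepsilon)m^*$ for at least $(1-\varepsilon)n$ nodes. Together with Lemma 6 and (7), this gives $2T\ge(1-\varepsilon)^2n(2V+m^*)$. ∎

## C Proofs of the Lemmas and of Theorem 3

### C.1 Proof of Lemma 1

(1) A feasible $\boldsymbol x$ has a row $i$ of sum at most one. Bounding the minimum over $j$ by the average and using (P1) gives $D(\boldsymbol p,\boldsymbol\alpha)\le D+o(1)$. Conversely, let $a^*$ attain $D$, and take $x_{ik}$ proportional to $\mathbf 1\{p_{ik}=a^*\}$. By (P1), its value is $D+o(1)$.

(2) Put $Z=\sum_b\nu(b)\log(P_a(y)/P_b(y))$ and $D_a=\sum_b\nu(b)KL(a,b)>0$. Jensen's inequality gives $f_\theta\le\theta Z$. For $y=Y^\tau$, Wald's identity gives $\mathbb E_aZ=D_a\mathbb E_a\tau$. Hence $\lambda_\theta\le\theta D$.

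Since $f_\theta$ is concave in $\theta$ and vanishes at zero, $f_\theta\ge\theta f_1$. Taking $\tau=1$ gives $\lambda_\theta\ge\theta\max_aKL(a,\bar a)\ge\theta C$. Both bounds on $V$ follow.

(3) Write $\theta Z-f_\theta=\log\sum_b\nu(b)e^{x_b}$, where $x_b=\theta Z+\theta\log(P_b/P_a)$. Then $\sum_b\nu(b)x_b=0$ and $x_a=\theta Z$. Applying $e^x\ge1+x$ to the terms $b\ne a$ yields
$$\theta Z-f_\theta\ge\log\big(1+\nu(a)(e^{\theta Z}-1-\theta Z)\big)\ge c_2\,\omega(\theta Z),\qquad\omega(x)=\sqrt{1+x_+^2}-1.$$
The last inequality holds because both sides are positive on $(0,\infty)$, quadratic at zero and linear at infinity.

The function $\omega$ is convex with $\omega(0)=0$, and $\mathbb E_a\tau\ge1$. So $\mathbb E_a\omega(\theta Z)\ge\omega(\theta D_a)\,\mathbb E_a\tau$, which gives $\lambda_\theta\le\theta D-c_3\theta^2$. Consequently
$$2DV\ge\inf_\theta\big(L+\theta^{-1}\log K+c_3\theta L/D\big)\ge L+\Omega(\sqrt{L\log K}).$$

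Hoeffding's lemma with $\tau=1$ gives $\lambda_\theta\ge\theta D-B^2\theta^2/2$. The choice $\theta=\sqrt{\log K/L}$ proves the matching upper bound when this number is small. Otherwise use (2).

(4) The values of $C$ and $I$ follow by symmetry. Let $S$ be the number of answers equal to the more likely answer under $a$, minus the number of other answers. Then $f_\theta=g(S)$, where $g(S)=\log(2/(1+r^{\theta S}))$.

The function $g$ is concave with $g(0)=0$, so $g(S)\le Sg(1)$ for every integer $S$. Wald's identity gives $\lambda_\theta\le\mu g(1)$.

For equality, let $\tau^\circ$ be the first $t\ge1$ with $S_t\ge0$. It ends at $S=1$ with probability $1-q$ and at $S=0$ otherwise. Hence
$$\mathbb Ef_\theta=(1-q)g(1),\qquad\mathbb E\tau^\circ=(1-q)/\mu.\tag{8}$$
Since $\tau^\circ$ has exponential tails, its bounded truncations approach both values. ∎

### C.2 Proof of Lemma 2

Apply Hoeffding's inequality with deviation $(\log n)^{-1/3}$ and a union bound over pairs of rows. W.h.p., (P1) then also holds when $k$ is the label of a uniform anchor.

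The answers in Check$(v,i)$ therefore have mean $\max A$ if $\sigma_v=i$, and mean $\bar a+o(1)$ otherwise. Hoeffding's inequality gives the bound for Check. In Resolve, any two labels have a per-sample Bhattacharyya coefficient bounded away from one. The error probability is at most $Ke^{-\Omega(c_0\ell)}\le e^{-2\ell}$.

Each reading errs with probability $e^{-\Omega(\log^2n)}$, so w.h.p. all readings are correct.

In the first branch, w.h.p. every cluster contains at least two scouts, and different clusters have different readings. The branch is then correct. It costs $O(Kn_0^3+K^2n_0)=o(n)$ samples.

The second branch costs $O(n_0^3)$ samples, and w.h.p. the anchors have distinct labels. Consider another injective labeling that differs from the truth at $t\ge1$ anchors. At least $t(n_0-1)/2$ pairs have a changed endpoint, and at most $t/2$ of these are swaps. Agreement with the readings thus imposes at least $t(n_0-2)/2$ equalities between different entries of $\boldsymbol p$.

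Each entry occurs in at most two equalities, so at least half of the equalities form a forest. With $\nu_*=\max_a\nu(a)<1$, the probability that any wrong labeling agrees is at most
$$\sum_{t\ge1}(n_0K)^t\,\nu_*^{\,t(n_0-2)/4}=o(1).$$
∎

In the next two proofs we work on the event of Lemma 2 and (P1). The labels of the remaining nodes are still i.i.d. uniform. Conditionally on all labels and the earlier tentative labels, each tentative label is wrong with probability at most
$$\beta=e^{-c_1\ell^{2/3}}+e^{-2\ell}=o(1/\ell).$$

### C.3 Proof of Lemma 3

The probability that at least $\sqrt\ell$ neighbors of $v$ have wrong tentative labels is at most $(2(m+d)\beta)^{\sqrt\ell}\le e^{-2\ell}$.

Consider the event that $v$ is never resolved and has fewer than $\sqrt\ell$ such neighbors. This event and the set-up event are determined by $\boldsymbol p$, the transcript and the labels other than $\sigma_v$.

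On this event, the true odds $\pi_v(j)/\pi_v(\tilde\sigma_v)$ differ from the corresponding term of $\tilde R_v$ only through the Check samples and the mislabelled neighbors. These account for $O(\ell^{2/3})$ samples, and hence for a factor $e^{O(\ell^{2/3})}$. So
$$1-\pi_v(\tilde\sigma_v)\le e^{-L-\varepsilon\ell/3}.$$

Each node is resolved at most once. The expected number of errors is therefore at most $n(2e^{-2\ell}+e^{-L-\varepsilon\ell/3})=o(s)$. Markov's inequality concludes. ∎

### C.4 Proof of Lemma 4

Draw the answer sequence of each neighboring pair in advance. In the *ideal run*, each pair uses the stopping time that corresponds to its true parameter.

Fix $v$, condition on $\sigma_v=i$, and consider any fixed set of its neighbors. Write $a_u=p_{i\sigma_u}$, and let $y_u$ be the ideal answer word. Let $R$ be the analogue of $\tilde R_v$ computed from these words and the true labels.

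Given all $(a_u,y_u)$, the labels $\sigma_u$ are independent, each uniform on $\{k:p_{ik}=a_u\}$. By (P1) and the inequality $(\sum x_j)^\theta\le\sum x_j^\theta$,
$$\mathbb E\big[R^\theta\mid(a_u,y_u)_u\big]\le K\exp\Big(-\sum_uf_\theta(a_u,y_u)+o(\ell)\Big).$$
The pairs $(a_u,y_u)$ are independent, $a_u$ has law $\nu+o(1)$, and the summands are bounded. Chebyshev's and Markov's inequalities give, w.h.p.,
$$\theta\log R\le\log K-\sum_u\bar f_\theta(\text{rule used for }u)+o(\ell).\tag{9}$$

Ignore the $O(\ell)$ nodes at the two ends of the order. For any other $v$, the tentative labels of $v$ and all its neighbors are correct with probability $1-O(\ell\beta)=1-o(1)$.

First apply (9) to the $m$ predecessors, with one sample each and exponent $1$. The reward per pair is $I$, so (4) gives $R<1$ w.h.p. Thus the guess in Step 2 is correct and passes Check w.h.p.

Next apply (9) to all neighbors. By (4), $\log R\le-L-\varepsilon\ell+o(\ell)$ w.h.p., so $v$ passes Step 4 w.h.p.

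It follows that w.h.p. only $o(n)$ nodes are resolved. Steps other than the sampling of neighboring pairs therefore cost $o(n\ell)$ in total.

The ideal run has expected cost at most $n[m\bar t(\tau)+d\bar t(\tau')+o(\ell)]$. Given $\boldsymbol p$, disjoint pairs have independent costs, so the variance is $O(n\ell^2)$. The actual run differs only on pairs with a mislabelled endpoint, at an expected extra cost $O(n\ell\beta)$. Chebyshev's and Markov's inequalities conclude. ∎

### C.5 Proof of Theorem 3

Fix $\zeta>0$. As a function of $\log K/\ell\in[0,1]$, the ratio $V/\ell$ is an infimum of affine functions. It is concave and upper semicontinuous, hence continuous, and it is at least $1/(2D)$. By compactness, some finite set of values of $\theta$ attains (2) within a factor $1+\zeta$ for every $n$. It suffices to treat each such $\theta$ separately.

In all cases take $m=\lceil(\log K+\varepsilon\ell)/I\rceil$, and let $d\ge0$ be the least integer satisfying (4).

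(a) Take $\tau\equiv1$, whose reward is nonnegative because $f_\theta\ge\theta f_1$. Let $\tau'$ attain $\lambda_\theta$ within a factor $1+\zeta$ at one value $a$, and be zero at the others. The cost per node in Lemma 4 is at most $\log K/I+(1+\zeta)^2V+O(\varepsilon\ell)$.

(b) Take $\tau=\tau'$ to be a sufficiently long truncation of $\tau^\circ$. By (8) and $I=C$, the cost per node is at most
$$(1+\zeta)^2\max\{V,\ (1-q)\log K/(\mu C)\}+O(\varepsilon\ell).$$

(c) Take $\theta=1$ and $\tau\equiv1$. Since $2mI\ge\log K+L+\varepsilon\ell$, we have $d=0$. The cost per node is $\log K/C+O(\varepsilon\ell)$.

In each case $U=\Theta(\ell)$. Choose $\zeta$ and then $\varepsilon$ small enough. By Lemma 4 the algorithm stays within its budget w.h.p., and by Lemma 3 it succeeds w.h.p. ∎
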